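# Lower bounds and optimal meshes for the approximation of plate thicknesses with a gradient constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum weight design of a plate, a bound on the gradient of the thickness ensures that a solution exists, and the same bound is imposed on the piecewise linear discrete thicknesses. We study the resulting uniform approximation error on a square. First we prove that, on any triangulation with large total edge length $\Lambda$, the worst error is at least $c\Lambda^{-1}\log\log\Lambda$. Thus first order is impossible with $O(h^{-2})$ triangles of diameter at most $h$. Next we obtain the upper bound $Ch\log(1/h)$ under the minimum angle condition, which is sharp on uniform meshes. Then, giving up the angle condition, we construct from random lines meshes with $O(h^{-2})$ triangles that attain the optimal order $h\log\log(1/h)$. Finally we show that, given any sequence of meshes, the lower bounds are reached along a subsequence by the unique solution of a design problem with load in $H^{-2}$ that satisfies the Slater condition.

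## 1. Setting of the problem

### 1.1. The design problem

Let $\Omega=(0,1)^2$, $0<a<b$, $\nu\in(0,1/2)$ and

$$U_{ad}=\{u\in C^{0,1}(\overline\Omega):\ a\le u\le b,\ |\nabla u|\le1\},$$

where $|\cdot|$ is the Euclidean norm. The deflection $y_u\in H_0^2(\Omega)$ of a clamped plate of thickness $u$ under a load $f\in H^{-2}(\Omega)$ solves $A_uy_u=f$, with

$$\langle A_uy,p\rangle=\int_\Omega u^3m(y,p)\,dx,\qquad m(y,p)=\nu\Delta y\Delta p+(1-\nu)D^2y:D^2p .$$

The slope bound and the elastic constant have been scaled to one. The design problem is

$$(P_\delta)\qquad \min\Big\{\int_\Omega u\,dx:\ u\in U_{ad},\ \|y_u\|_\infty\le\delta\Big\}.$$

A solution $\bar u$ satisfies the *Slater condition* if $\|y_{\bar u}+z_0\|_\infty<\delta$ for some $u_0\in U_{ad}$, where $z_0$ is the derivative of $u\mapsto y_u$ at $\bar u$ in the direction $u_0-\bar u$.

### 1.2. The discrete thicknesses

Given a triangulation $\mathcal T$ of $\overline\Omega$, let $U_{ad}(\mathcal T)$ consist of the elements of $U_{ad}$ that are affine on each triangle. We put

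$$d(u,\mathcal T)=\min_{u_h\in U_{ad}(\mathcal T)}\|u-u_h\|_\infty,\qquad E(\mathcal T)=\sup_{u\in U_{ad}}d(u,\mathcal T).$$

A family of triangulations is *regular* if its angles are bounded from below. We denote by $\Lambda$ the total length of the edges. If $\mathcal T$ has $N$ triangles of diameter at most $h$, then $c/h\le\Lambda\le3Nh$. In a regular family, however graded, $\Lambda\le C\sqrt N$.

Casas [6, Section 4] observed that the interpolant of the cone $|x|$ can violate the gradient constraint. He proved by smoothing that $d(u,\mathcal T_h)\to0$ on regular families. Under the Slater condition he deduced the uniform convergence of subsequences of discrete optimal thicknesses, without a rate. For the beam, interpolation preserves the constraint and has error $O(h)$. For the plate, mollifying, interpolating and rescaling in the usual way gives $O(h^{1/2})$.

Density results for such convex sets have been studied by Hintermüller, Rautenberg and Rösel [10]. The same discrete constraint appears in Bartels and Schön [4]. See also Antil, Bartels, Kaltenbach and Khandelwal [3] for nonconforming elements. For Lipschitz constants relative to the $\ell^1$ norm, interpolation on a suitable uniform mesh preserves the constraint; see Hong and Kratsios [11]. Choné and Le Meur [8] found an obstruction due to the edge directions for the constraint of convexity. We know of no earlier lower bound for $E(\mathcal T)$ beyond first order.

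In Section 2 we prove $E(\mathcal T)\ge c\Lambda^{-1}\log\log\Lambda$ for large $\Lambda$, with no hypothesis on the shape of the triangles. Section 3 treats regular meshes. In Section 4 we construct meshes, not claimed to be regular, which attain the lower bound. Together these results give, for every sufficiently large constant $K$ and $h\to0$,

$$\inf\{E(\mathcal T):\ \text{diameters}\le h,\ N\le Kh^{-2}\}\ \asymp\ h\log\log(1/h).\tag{1.1}$$

In Section 5 we return to $(P_\delta)$. Throughout, $c$ and $C$ are positive constants independent of the mesh, and $\langle z\rangle=(1+|z|^2)^{1/2}$.

## 2. Lower bounds

Let $\omega=(1/4,3/4)^2$ and fix $0<r\le\min(b-a,1/4)$. For $z\in\omega$ consider the cone

$$u_z(x)=a+(r-|x-z|)_+\in U_{ad}.$$

THEOREM 1 *If $\mathcal T$ is any triangulation with $\Lambda\ge\Lambda_0(r)$, then*

$$\int_\omega d(u_z,\mathcal T)^{-1/2}dz\le C\Big(\frac{\Lambda}{\log\log\Lambda}\Big)^{1/2}.\tag{2.1}$$

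*In particular $E(\mathcal T)\ge c\Lambda^{-1}\log\log\Lambda$. If the edges have at most $M$ directions, both statements hold with $\log\Lambda$ in place of $\log\log\Lambda$ and constants depending on $M$.*

Proof. Fix $z$, take it as origin and put $\epsilon=d(u_z,\mathcal T)$. The points $z$ with $\epsilon>\epsilon_0:=\Lambda^{-1}(\log\Lambda)^{1/2}$ make an admissible contribution to (2.1), so we assume $\epsilon\le\epsilon_0$. Subtracting a best approximation from $a+r$, we get a piecewise affine $v$ with $|\nabla v|\le1$ and $|v(x)-|x||\le\epsilon$ for $|x|\le r$.

For a unit vector $q$ and $4\epsilon_0\le t\le r/2$ define

$$\psi(t,q)=\min\{v(x):\ x\cdot q=t,\ |x|\le2t\}.$$

Then $|\psi-t|\le\epsilon$, and every minimizer satisfies $|x|\le t+2\epsilon\le3t/2$. Translating minimizers along $q$ shows that $\psi$ is 1-Lipschitz in $t$. Hence

$$D:=1-\partial_t\psi\ge0,\qquad\int_{4\epsilon_0}^{r/2}D\,dt\le2\epsilon.\tag{2.2}$$

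For almost every $(t,q)$ the derivative exists, $q$ is orthogonal to no edge, and the line $x\cdot q=t$ contains no vertex. An extreme minimizer $x$ is a breakpoint of $v$ on this line, so it lies inside an edge. Let $\tau$ be the unit tangent of that edge, with $\tau\cdot q=\cos\theta>0$. For small $s$ of either sign,

$$\psi(t+s\cos\theta,q)\le v(x+s\tau)=\psi(t,q)+s\,\partial_\tau v .$$

Therefore $\partial_\tau v=(1-D)\cos\theta$. If $D\le\gamma\le1$, it follows that

$$|\partial_\tau v|\le|\tau\cdot q|\le|\partial_\tau v|+\gamma.\tag{2.3}$$

For a given edge, the directions $q$ satisfying (2.3) have measure at most $C\sqrt\gamma$. Those among them with $\sin\theta\ge\alpha/2$ have measure at most $C\gamma/\alpha$.

Now let $k$ be an integer with $(\log\Lambda)^{1/2}\le k\le\log\Lambda$, and put $\rho=2^k/\Lambda$ and $\beta=6(\epsilon_0/\rho)^{1/2}$. For large $\Lambda$ we have $4\epsilon_0\le\rho\le r/4$. When $t\in[\rho,2\rho]$, the minimizers satisfy $|x|\le3\rho$ and make an angle at most $\beta/2$ with $q$.

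Let $\Sigma$ be the part of the edges in $\{|x|\le3\rho\}$. For $x\in\Sigma$ let $\alpha(x)\in[0,1]$ be the sine of the angle between $x$ and its edge, and set

$$X=\int_{\Sigma\cap\{\alpha>\beta\}}\frac{ds}{\alpha},\qquad Z=\operatorname{length}(\Sigma\cap\{\alpha\le\beta\}).$$

The map $x\mapsto x\cdot q$ does not increase length. So Fubini's theorem and (2.3) give

$$\operatorname{meas}\{(t,q)\in[\rho,2\rho]\times S^1:\ D\le\gamma\}\le C(\gamma X+\sqrt\gamma Z).\tag{2.4}$$

For $\gamma=c\min(1,\rho/X,\rho^2/Z^2)$ this is at most $\pi\rho$. Thus the integral of $D$ over $[\rho,2\rho]\times S^1$ is at least $\pi m_k$, where $m_k=\rho\gamma$. By (2.2),

$$4\epsilon\ge\sum_km_k.\tag{2.5}$$

The numbers $X,Z,m_k$ do not involve $v$ and are defined for all $z\in\omega$. Integrating first in $z$, in polar coordinates about a point of an edge, we obtain

$$\int_\omega X\,dz\le C\Lambda\rho^2\log(2/\beta)\le C\Lambda\rho^2k,\qquad\int_\omega Z\,dz\le C\Lambda\rho^2\beta .$$

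Since $m_k^{-1/2}\le C(\rho^{-1/2}+X^{1/2}\rho^{-1}+Z\rho^{-3/2})$ and $\Lambda\epsilon_0\le k$, it follows that

$$\int_\omega(km_k)^{-1/2}dz\le C\Lambda^{1/2}.$$

Put $W=\sum_k1/k\ge c\log\log\Lambda$. By (2.5) and Jensen's inequality,

$$(4\epsilon/W)^{-1/2}\le\sum_k\frac1{kW}(km_k)^{-1/2}.$$

Integration in $z$ proves (2.1).

If there are at most $M$ edge directions, take $\epsilon_0=\Lambda^{-1}\log\Lambda$ and $\frac12\log\Lambda\le k\le\log\Lambda$. Use only those $q$ for which $\sin\theta\ge1/(2M)$ for every edge. They form a set of measure at least $\pi$. The right side of (2.4) is then replaced by $CM\gamma\operatorname{length}(\Sigma)$. This gives (2.5), up to a constant, with $\int_\omega m_k^{-1}dz\le C_M\Lambda$. Jensen's inequality with equal weights finishes the proof. □

## 3. Smoothing and regular triangulations

We need a smoothing whose curvature is controlled by the slack in the constraint. For $\tau>0$ and $R\ge1$, we say that a smooth 1-Lipschitz function $v$ on $\mathbb R^2$ has property $P(\tau,R)$ if, in the operator norm,

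$$|D^2v|\le\tau^{-1}\big[2(1-|\nabla v|^2)+6/R\big].$$

The following construction is a variant of the Hopf–Cole formula. Its logarithmic error is analogous to the vanishing viscosity rate of Chaintron and Daudin [7].

LEMMA 1 *For every 1-Lipschitz $u$ on $\mathbb R^2$ there is a $v$ with property $P(\tau,R)$, with no larger Lipschitz constant, and with $\|v-u\|_\infty\le C\tau\log(2R)$. Moreover $v$ inherits from $u$ every property $P(\tau',R')$ with $\tau'\le\tau$.*

Proof. By scaling we may take $\tau=1$. Put

$$L(z)=(1+1/R)\langle z\rangle-\log\langle z\rangle,\qquad v(x)=-\log\int e^{-u(x-z)-L(z)}dz .$$

Then $c\le e^{u(x)-v(x)}\le\int\langle z\rangle e^{-\langle z\rangle/R}dz\le CR^3$, which is the error bound. Taking means and covariances for the probability proportional to the integrand, we have

$$\nabla v=\mathbb E\nabla L=\mathbb E\nabla u,\qquad D^2v=\mathbb ED^2L-\operatorname{Cov}\nabla L=\mathbb ED^2u-\operatorname{Cov}\nabla u,$$

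the last expression being valid when $D^2u$ is bounded. A direct computation gives $|D^2L|\le2/\langle z\rangle$ and $|\nabla L|^2\le1-1/\langle z\rangle+3/R$. Hence $|D^2L|\le2(1-|\nabla L|^2)+6/R$. Both assertions on $D^2v$ now follow from

$$\mathbb E(1-|\xi|^2)+\operatorname{tr}\operatorname{Cov}\xi=1-|\mathbb E\xi|^2,$$

applied to $\xi=\nabla L$ and to $\xi=\nabla u$. □

The bounds $a$ and $b$ cause no difficulty. Suppose $u\in U_{ad}$, and $w$ is piecewise affine on $\mathcal T$ with $|\nabla w|\le1+\epsilon$ and $|w-u|\le\epsilon$, where $\epsilon$ is small. Contracting $w$ towards $(a+b)/2$ by a factor $1-C\epsilon$ gives

$$d(u,\mathcal T)\le C\epsilon.\tag{3.1}$$

THEOREM 2 *On a regular family with diameters at most $h\le1/2$ we have $E(\mathcal T_h)\le Ch\log(1/h)$. This order is exact if, in addition, $N=O(h^{-2})$ and the number of edge directions is bounded.*

Proof. Extend $u$ to a 1-Lipschitz function on $\mathbb R^2$ and apply Lemma 1 with $\tau=Ah$, $A\ge4$, and $R=1/h$. The function $s=1-|\nabla v|^2+3h$ satisfies $|D^2v|\le2s/(Ah)$, and hence $|\nabla s|\le s/h$. So $s$ varies at most by the factor $e$ on a triangle. For the nodal interpolant $w$ of $v$ and large $A$ we get $|\nabla w-\nabla v|\le Cs/A\le s/2$. Therefore $|\nabla w|\le1+3h/2$, and (3.1) applies. The last assertion follows from Theorem 1. □

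## 4. Optimal triangulations

The proof of Theorem 1 shows that curvature is cheapest on edges nearly parallel to the gradient. We shall provide such edges, for all directions at once, by adding random lines to a grid. Poisson lines were used by Aldous and Kendall [2] for the related purpose of providing short routes in a network.

We work on $[0,H]^2$, with $H$ a large integer and cells of size one, and put $Q=2\lceil(\log H)^4\rceil$.

### 4.1. Repeated interpolation

A *node system* is a family $Z=(Z_t)_{t\in\mathbb Z}$ of closed subsets of $\mathbb R$, each meeting every closed interval of length one. Let $I_tF$ be the function equal to $F$ on $Z_t$ and affine on the gaps.

As in the Markov chain approximation method [12], we represent these operators by a martingale. Given $Y_t$, the point $Y_{t+1}$ is one of the two nearest points of $Z_{t+1}$ on either side, chosen with mean $Y_t$. If $Y_t\in Z_{t+1}$, it does not move. Thus $|Y_{t+1}-Y_t|\le1$ and

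$$\mathbb E[F(Y_{t+S})\mid Y_t=y]=(I_{t+1}\cdots I_{t+S}F)(y).\tag{4.1}$$

Define

$$\mathcal V(Z,S)=\sup_{t,y}\mathbb E[(Y_{t+S}-y)^2\mid Y_t=y].$$

This is nondecreasing and subadditive in $S$, and at most $S$. Each $I_t$ preserves order and convexity, and for convex $F$ the function $I_tF$ decreases when $Z_t$ is enlarged. Hence *adding nodes cannot increase the variance from any starting point*.

We call $Z$ *truncated* if $y\in Z_t$ whenever $\max(|t|,|y|)\ge H^2$. To add a line $\ell$ means to add $\ell(t)$ to each $Z_t$. Poisson processes of lines will have Lebesgue intensity $d\ell$ in slope and intercept. For such a process $\Pi$ and $\Phi\ge0$ we use Mecke's formula [13, Theorem 4.1]:

$$\mathbb E\sum_{\ell\in\Pi}\Phi(\ell,\Pi)=\int\mathbb E\,\Phi(\ell,\Pi\cup\{\ell\})\,d\ell .$$

LEMMA 2 *There is an absolute $c_0\in(0,1/2)$ with the following property for large $H$. Let $Z$ be truncated, with $\mathcal V(Z,S)\le\kappa S$, $Q^{-1/2}\le\kappa\le1$ and $Q^7S\le H$. Obtain $Z'$ by adding Poisson lines with slopes in $[Q^{-2}S^{-1/2},Q^{-1}S^{-1/2}]$. Then, with probability at least $1-H^{-2}$,*

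$$\mathcal V(Z',Q^7S)\le\kappa\big(1-c_0\min(1,\kappa\log Q)\big)Q^7S .$$

Proof. We are free to discard added nodes. Put

$$J=\min(\log Q,1/\kappa),\quad\theta_2=Q^{-1}S^{-1/2},\quad\theta_1=e^{-J}\theta_2,\quad T=Q^6S .$$

Note that $(\theta_1T)^2\ge Q^2T$. Let $\epsilon>0$ be a small absolute constant. For a line $\ell$ of slope $\theta\in[\theta_1,\theta_2]$, let $s_\ell$ be the least multiple of $S$ not smaller than $\epsilon\kappa/\theta^2$. For large $H$,

$$s_\ell\le2\epsilon\kappa/\theta^2\le T/8,\qquad\kappa s_\ell\ge\epsilon Q .$$

We first consider the time interval $[0,T]$ and a starting point $|Y_0|\le\theta_1T/8$. We keep only the lines $\ell(t)=\theta(t-t_\ell)$ with $\theta\in[\theta_1,\theta_2]$ and $t_\ell\in[T/3,T/2]$. Their intensity is $\theta\,d\theta\,dt_\ell$.

*Step 1: the effect of one line.* Fix the lines. Let $\sigma=\sigma_\ell$ be the first time at which $Y_t-\ell(t)\le2$. Then $\sigma\ge1$ and $0\le Y_\sigma-\ell(\sigma)\le2$. Up to time $\sigma$ the line has no influence on the walk. Call $\ell$ *counted* if $\sigma\le3T/4$. For such a line we condition on the walk up to $\sigma$, and write $s=s_\ell$, $\Delta_t=Y_{\sigma+t}-Y_\sigma$ and $V=2\kappa s$.

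Once $Y_t\le\ell(t)$, this inequality persists, because $\ell(t+1)$ is a node above $Y_t$. The supermartingale $Y_t-\ell(t)$ is at least $-2$ when it first becomes nonpositive. Optional stopping therefore bounds the mean of its positive part by $4$. Since $\Delta_{2s}$ has mean zero,

$$\mathbb E|\Delta_{2s}|\le8+4\theta s\le5\sqrt{\epsilon V}.$$

Let $v_t$ be the conditional variance of $\Delta_{t+1}-\Delta_t$. The conditional mean of $\sum_{t\le i<2s}v_i$ at time $t$ is at most $V$. Expanding fourth powers, summing by parts and using Doob's inequality, we get

$$\mathbb E\Delta_{2s}^4\le\mathbb E\sum_{t<2s}\big(8\max_{i\le t}\Delta_i^2+3\big)v_t\le8V\,\mathbb E\max_{i\le2s}\Delta_i^2+3V\le35V^2 .$$

For small $\epsilon$, Hölder's inequality now gives

$$\mathbb E\Delta_{2s}^2\le(\mathbb E|\Delta_{2s}|)^{2/3}(\mathbb E\Delta_{2s}^4)^{1/3}\le\kappa s/4.\tag{4.2}$$

*Step 2: the effect of all lines.* Now we average over the lines too. By Chebyshev's inequality, each line is counted with probability at least $1/2$. Hence

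$$\mathcal M:=\mathbb E\sum_{\ell\text{ counted}}s_\ell\ge\epsilon\kappa JT/12 .$$

Put $\mathcal I_\ell=[\sigma_\ell,\sigma_\ell+s_\ell)$. We estimate the sum of $\min(s_\ell,s_{\ell'})$ over the pairs with $\ell$ counted, $\ell'\ne\ell$ and $\sigma_{\ell'}\in\mathcal I_\ell$.

Apply Mecke's formula to $\ell'$. These conditions depend only on the walk up to $\sigma_{\ell'}$, so they may be evaluated on the walk without $\ell'$. For a given slope $\theta'$, the intercepts for which $\sigma_{\ell'}\in\mathcal I_\ell$ have measure at most $\theta's_\ell+\operatorname{osc}_{\mathcal I_\ell}Y+2$. By Doob's inequality, the conditional mean of this at time $\sigma_\ell$ is at most $\theta's_\ell+6\sqrt{\kappa s_\ell}$. Since $\kappa J\le1$, we have for small $\epsilon$

$$\int_{\theta_1}^{\theta_2}\big(\theta's_\ell+6\sqrt{\kappa s_\ell}\big)\min\Big(s_\ell,\frac{2\epsilon\kappa}{\theta'^2}\Big)d\theta'\le(2\epsilon+17\sqrt\epsilon)s_\ell\le s_\ell/4 .$$

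So the sum over pairs has mean at most $\mathcal M/4$.

Call a block $[iS,(i+1)S]$ *covered* if $iS\in\mathcal I_\ell$ for some counted $\ell$. Given the lines, this is known at time $iS$. Each counted line covers blocks of total length $s_\ell$. By Bonferroni's inequality, the covered blocks have mean total length at least $3\mathcal M/4$. By (4.2) they contribute at most $\kappa\mathcal M/4$ to the variance. Every other block contributes conditionally at most $\kappa S$. Consequently

$$\mathbb E(Y_T-Y_0)^2\le\kappa(T-\mathcal M/2)\le\kappa T(1-\epsilon\kappa J/24).\tag{4.3}$$

*Step 3: all starting points.* Fix an integer starting time and position, translated to the origin. Consider $Q$ consecutive time intervals of length $T$. In each of them use only the corresponding translate of the above family of lines. These families are independent.

Given the lines, write the variance accumulated in the $i$-th interval as $\kappa T(1-G_i)$. Then $0\le G_i\le1$, and $G_i$ depends only on the first $i$ families. Whatever the earlier families are, the walk enters this interval in $[-\theta_1T/8,\theta_1T/8]$ with probability at least $1/2$. By (4.3), the mean of $G_i$ given those families is at least $\gamma=\epsilon\kappa J/48$. From $e^{-G}\le1-(1-e^{-1})G$ we obtain

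$$\mathbb P\Big(\sum_iG_i\le Q\gamma/2\Big)\le e^{-Q\gamma/8}\le e^{-c(\log H)^2}.$$

Because $Z$ is truncated, only $O(H^4)$ integer starting points have nonzero variance, and we take a union bound over them. Finally, (4.1) with $F(y)=y^2$ is convex in $y$. Passing from integer to real positions therefore adds at most $1/4$ to the variance. The lemma follows with $c_0=\epsilon/192$. □

From now on we take Poisson lines with slopes in $[-2,2]$ in the $(t,y)$ plane. Let $Z_t$ consist of the integers and the points $\ell(t)$. For $p\in\mathcal P:=H^{-1}\mathbb Z\cap[-1,1]$, let $Z^p$ be the smallest truncated system containing $(Z_t-pt)_t$. For $j\ge0$ define

$$T_j=Q^{7\cdot2^j},\qquad k_j=4^{-j}+\frac{2^{-j}}{\log Q}.$$

Then

$$T_{j+1}=T_j^2,\qquad1/k_j\le\log T_j,\qquad\sum_{T_j\le H}k_j\log T_j\le C\log\log H.\tag{4.4}$$

LEMMA 3 *With probability tending to one as $H\to\infty$, we have $\mathcal V(Z^p,T_j)\le Ck_jT_j$ for all $p\in\mathcal P$ and all $T_j\le H$.*

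Proof. Put $\kappa_0=1$ and $\kappa_{i+1}=\kappa_i(1-c_0\min(1,\kappa_i\log Q))$. Then

$$c_0\min(1/\kappa_i,\log Q)\le1/\kappa_{i+1}-1/\kappa_i\le\log Q .$$

The right inequality gives $\kappa_i\ge Q^{-1/2}$ as long as $Q^{7i}\le H$. The left one gives first $1/\kappa_i\ge1+c_0i$, and then $1/\kappa_i\ge c\min(i^2,i\log Q)$.

For each $p$, apply Lemma 2 successively with $S=Q^{7i}$. The ranges of slopes relative to $p$ are disjoint, so each application uses independent lines. The total probability of failure is $O(H^{-1}\log H)$. Now take $i=2^j$. □

### 4.2. The mesh

Let $\mathcal G_1$ be the plane graph formed by the vertical lines $t\in\mathbb Z$ and by all segments from $(t,y)$ to $(t+1,y')$ with $y\in Z_t$, $y'\in Z_{t+1}$ and $|y-y'|\le2$. Crossing points count as vertices. This graph contains the unit grid and both diagonals of its squares.

In each closed row $k\le y\le k+1$, $k\in\mathbb Z$, draw a vertical segment across the row through every vertex lying in it. The row is then divided into triangles and trapezoids. Split each trapezoid by a diagonal, and call the result $\mathcal G_2$. Each of its triangles has a vertical side and a side of slope at most $2$ in absolute value.

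Superpose the four rotations of $\mathcal G_2$ by multiples of $\pi/2$. The faces are convex and lie in unit squares. Join an interior point of each face to all the vertices on its boundary. This gives a triangulation $\mathcal T^*$ of $[0,H]^2$.

The number of triangles in a unit square is bounded by a fixed polynomial in the number of lines passing within a fixed distance of its four rotations. That number is a Poisson variable of bounded mean. So the expected number of triangles is $O(H^2)$. *We fix a realization with at most $CH^2$ triangles for which the conclusion of Lemma 3 holds.*

The next two lemmas also apply in the three rotated coordinate systems.

LEMMA 4 *Let $p\in\mathcal P$, $T=T_j\le H$ and $x_0=(t_0,y_0)$ with $|x_0|\le3H$. Put $q(t,y)=(y-y_0-p(t-t_0))^2$. On $B(x_0,2T)$ there is a continuous $w$, affine on the faces of $\mathcal G_1$, such that*

$$(\partial_t+p\,\partial_y)w\le0,\qquad|w-q|+|\nabla(w-q)|\le Ck_jT .$$

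Proof. Use the coordinates $t$ and $Y=y-pt$, so that $q=q(Y)$, and the operators $I_t$ of $Z^p$. With $t_1=\lceil t_0\rceil+3T$, put $F_t=I_tI_{t+1}\cdots I_{t_1}q$ for $t_1-6T\le t\le t_1$. These functions are convex. By (4.1) and Lemma 3,

$$q\le F_{t+1}\le F_t\le q+Ck_jT .$$

For $0\le s\le1$, define $w(t+s,\cdot)$ as the convex function with Legendre transform $(1-s)F_t^*+sF_{t+1}^*$. Since $0\le F_{t+1}^*-F_t^*\le Ck_jT$, we have $-Ck_jT\le\partial_sw\le0$ and $0\le w-q\le Ck_jT$. Convexity in $Y$, applied over intervals of length one, then bounds $\partial_Y(w-q)$.

For $\xi\in\mathbb R$, let $[\alpha',\beta']$ and $[\alpha,\beta]$ be the sets of minimizers of $F_t-\xi Y$ and of $F_{t+1}-\xi Y$. Their endpoints belong to $Z^p_t$ and $Z^p_{t+1}$ respectively. The function $w$ is affine on the convex hull of $\{t\}\times[\alpha',\beta']$ and $\{t+1\}\times[\alpha,\beta]$, and these hulls cover the strip.

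As $F_t=I_tF_{t+1}$, the point $\alpha'$ is the least minimizer of $F_{t+1}-\xi Y$ on $Z_t^p$. It is therefore a neighbour of $\alpha$ in that set, and $|\alpha-\alpha'|\le1$. Likewise $|\beta-\beta'|\le1$. The ball is far from the truncation, so the sides of the hulls that meet it lie in $\mathcal G_1$. □

Interpolation on $\mathcal T^*$ need not be stable, so cutting off these functions requires some care.

LEMMA 5 *Let $\varphi$ be smooth with compact support. Let $\psi$ be continuous and affine on the faces of $\mathcal G_1$ near that support. There is a continuous function $[\varphi\psi]$, affine on the faces of $\mathcal G_2$, such that $[\varphi\psi]-\varphi\psi$ and its gradient are bounded at almost every $x$ by*

$$C\sup_{B(x,3)}\big(|\nabla\varphi||\nabla\psi|+|D^2\varphi||\psi|\big).\tag{4.5}$$

Proof. On the line $y=k$, interpolate $\varphi\psi$ linearly between the vertices of $\mathcal G_1$. Let $r_k(t)$ be the interpolant minus $\varphi\psi$. Between vertices, $r_k$, $r_k'$ and $r_k''$ are bounded by (4.5). In the row $k\le y\le k+1$ put

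$$F=\varphi\psi+(k+1-y)r_k+(y-k)r_{k+1},$$

and let $[\varphi\psi]$ be the nodal interpolant of $F$ on the triangles of that row. The traces from adjacent rows agree, since each is the above interpolant on the common line.

On each triangle, $D^2F$ is bounded by (4.5). Apply Rolle's theorem along the vertical side and along the side of bounded slope. These two directions are uniformly transversal, so the interpolation error and its gradient obey the same bound. □

### 4.3. Error analysis

THEOREM 3 *For every sufficiently small $h$ there is a triangulation $\mathcal T$ of $\overline\Omega$, with at most $Ch^{-2}$ triangles of diameter at most $h$, such that*

$$E(\mathcal T)\le Ch\log\log(1/h).$$

Proof. We rescale $\mathcal T^*$, with $H=\lceil\sqrt2/h\rceil$. Let $u$ be 1-Lipschitz on $\mathbb R^2$. By (3.1) it suffices to find $W$, piecewise affine on $\mathcal T^*$, with $|\nabla W|\le1$ and $|W-u|\le C\log\log H$ on $[0,H]^2$. At the price of a bounded error we may assume $|\nabla u|\le1-1/H$.

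Below, $A\ge1$ is a constant to be chosen, and $C$ does not depend on it. The symbol $o(\cdot)$ is uniform as $H\to\infty$.

*Step 1: smoothing.* Let $j_*$ be the largest index with $T_{j_*}^{200}\le H$. Apply Lemma 1 successively for $j=j_*,j_*-1,\dots,0$, with $\tau=Ak_j$ and $R=T_j^{900}$. The values of $\tau$ increase, so the resulting function $v$ has all the properties $P(Ak_j,T_j^{900})$. By (4.4),

$$\|v-u\|_\infty\le CA\log\log H .$$

Consider the probability densities $K_0=c\langle z\rangle^{-4}$ and $\eta_n=cn^{-2}e^{-\langle z/n\rangle}$. For $j\ge1$ put $n_j=T_j^2$ and $K_j=K_0*\eta_{n_j}$. For $j\ge0$ define

$$V_j=K_j*v,\qquad\sigma_j=1-|\nabla V_j|=\min_{|e|=1}K_j*(1-e\cdot\nabla v).$$

Since $1-e\cdot\nabla v\ge0$, pointwise inequalities between kernels pass to the slacks $\sigma_j$. Thus, for $j\ge1$,

$$\sigma_0(x')\le C\langle x-x'\rangle^4\sigma_0(x),\qquad cT_j^{-8}\sigma_0\le\sigma_j\le CT_j^8\sigma_0,\tag{4.6}$$

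and $\sigma_j(x')\le C\sigma_j(x)$ for $|x-x'|\le n_j$. Jensen's inequality gives $K_i*(1-|\nabla v|^2)\le2\sigma_i$. Hence, for $0\le i,j\le j_*$,

$$|D^2V_i|\le K_i*|D^2v|\le\frac{4\sigma_i+6T_j^{-900}}{Ak_j}.\tag{4.7}$$

*Step 2: choice of the scale.* By (4.6), the sets $\{\sigma_0\ge T_j^{-200}\}$ and $\{\sigma_0\le T_{j+1}^{-200}\}$ are at distance at least $cT_j^{50}$. For $1\le j\le j_*$ choose a smooth $\chi_j$ with values in $[0,1]$, equal to $0$ on the first set and to $1$ on the second, whose first and second derivatives are $O(T_j^{-50})$.

Put $\chi_0=1$, $\chi_{j_*+1}=0$ and $\omega_j=\chi_j-\chi_{j+1}$. The $\omega_j$ form a nonnegative partition of unity. Recalling that $\sigma_0\ge1/H$, we have on $\operatorname{supp}\omega_j$

$$\sigma_0\ge T_j^{-800},\qquad\text{and}\quad\sigma_0\le T_j^{-200}\ \text{ if }j\ge1 .$$

Let $j\ge1$ and $e=\nabla V_j/|\nabla V_j|$. Within distance $n_j$ of $\operatorname{supp}\omega_j$ we have $cT_j^{-808}\le\sigma_j\le CT_j^{-192}$ and

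$$|D^2V_j|\le\frac{C\sigma_j}{Ak_j},\qquad|D^3V_j|\le\frac{C\sigma_j}{n_jk_j},\qquad|D^2V_j\,e|\le\frac{\sigma_j}{n_j}.\tag{4.8}$$

These follow from (4.7) and $|\nabla K_j|\le K_j/n_j$. For the last one, freeze $e$ and write $D^2V_j\,e=-\nabla K_j*(1-e\cdot\nabla v)$.

Put $\bar\sigma=\sum_j\omega_j\sigma_j$. If $x$ is within distance $3$ of $\operatorname{supp}\omega_j$, then $\omega_i(x)=0$ for $i>j+2$. So (4.6) gives

$$\bar\sigma(x)\ge cT_j^{-32}\sigma_0(x).\tag{4.9}$$

At such a point, (4.6) and (4.7) also give $|D^2V_0(x+z)|\le C\langle z\rangle^4\sigma_0(x)/k_j$. As $\eta_{n_j}$ is even, Taylor's formula yields

$$|V_j-V_0|\le Cn_j^6\sigma_0(x)/k_j\le CT_j^{13}\sigma_0(x)\quad\text{on }B(x,3).\tag{4.10}$$

*Step 3: definition of $W$.* Let $I$ be nodal interpolation on the unit grid with one fixed diagonal in each square. For $j\ge1$ and $T=T_j$, take a smooth nonnegative partition of unity $(\varphi_{ji})_i$ subordinate to balls $B(x_{ji},T)$. We require the doubled balls to have bounded overlap, and $|D^l\varphi_{ji}|\le CT^{-l}$ for $l\le2$. Retain the indices for which $\omega_j\varphi_{ji}$ does not vanish identically on the square.

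For such an index, let $e_0=e(x_{ji})$ and $\mu=e_0^\perp\cdot D^2V_j(x_{ji})e_0^\perp$. Let $\pm$ be the sign of $\mu$, chosen arbitrarily if $\mu=0$. Choose one of the four coordinate systems and $p\in\mathcal P$ so that the unit vector $e'$ along $\pm(1,p)$ satisfies $|e'-e_0|\le C/H$.

Take $q=q_{ji}$ and $w=w_{ji}$ from Lemma 4, centred at $x_{ji}$, and put $\lambda=\lambda_{ji}=\mu/(2+2p^2)$. By Lemma 4, (4.4) and (4.8), on $B(x_{ji},2T)$ we have

$$|\lambda|\le\frac{C\sigma_j}{Ak_j},\qquad\lambda\,e'\cdot\nabla(w-q)\le0,\qquad|D^2(V_j-\lambda q)|\le C\sigma_j\frac{\log T}{T}.\tag{4.11}$$

With $\psi_{ji}=w_{ji}-Iq_{ji}$, define

$$W=I\Big(\sum_j\omega_jV_j\Big)+\sum_{j\ge1}\sum_i\lambda_{ji}\,[(\omega_j\varphi_{ji})\psi_{ji}].$$

This function is piecewise affine on $\mathcal T^*$. Moreover

$$|\lambda_{ji}|\,(|\psi_{ji}|+|\nabla\psi_{ji}|)\le CT_j\sigma_j/A.\tag{4.12}$$

The kernel $K_0$ has a finite first moment, so $|V_0-v|\le C$. Together with (4.10), (4.12) and Lemma 5, this gives $|W-v|\le C$.

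*Step 4: the constraint.* Fix a point $x$ inside a triangle, and write $\sum_j\omega_jV_j=V_0+\sum_{j\ge1}\omega_j(V_j-V_0)$. In computing $\nabla W(x)$, replace each cutoff by its value at $x$ and each bracket by the product. By (4.6), (4.10), (4.12) and Lemma 5, the error due to level $j\ge1$ is at most

$$C\omega_j\sigma_j/A+CT_j^{-37}\sigma_0 .$$

It vanishes unless $x$ is within distance $3$ of $\operatorname{supp}\omega_j$. By (4.9) we obtain

$$\nabla W=\omega_0\nabla IV_0+\sum_{j\ge1}\sum_i\omega_j\varphi_{ji}\big(\nabla IV_j+\lambda_{ji}\nabla\psi_{ji}\big)+O(\bar\sigma/A)+o(\bar\sigma).\tag{4.13}$$

Where $\omega_0>0$, (4.6) and (4.7) give $|\nabla IV_0|\le1-\sigma_0+C\sigma_0/A$. For the other terms, the last inequality of (4.11) gives

$$\nabla IV_j+\lambda\nabla\psi=\nabla V_j+\xi+o(\sigma_j),\qquad\xi=\lambda\nabla(w-q).$$

Here $|\xi|\le CT\sigma_j$, so $|\xi|^2=o(\sigma_j)$. Also, by (4.8) and (4.11),

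$$e(x)\cdot\xi\le|e(x)-e'||\xi|\le C(T\sigma_j/k_j+1/H)\,T\sigma_j=o(\sigma_j).$$

Hence $|\nabla V_j+\xi|\le1-\sigma_j+o(\sigma_j)$. The weights in (4.13) are nonnegative and sum to one, so

$$|\nabla W|\le1-\bar\sigma\,(1-C/A-o(1)).$$

Choosing first $A$ and then $H$ large, we get $|\nabla W|\le1$. □

Theorems 1 and 3 prove (1.1).

## 5. Convergence of the optimal designs

It remains to see that the cones of Section 2 occur as optimal plates.

LEMMA 6 *There are a disc $\omega'\subset\omega$ and numbers $r,\delta>0$ with the following property. For every $z\in\omega'$ there is a load $f\in H^{-2}(\Omega)$ for which $u_z$ is the unique solution of $(P_\delta)$ and satisfies the Slater condition.*

Proof. *The adjoint state.* Near its pole, the Green function of $\Delta^2$ is $(8\pi)^{-1}\rho^2\log\rho$ plus a smooth function, $\rho$ being the distance to the pole. Its Hessian is therefore negative definite for small $\rho>0$. Mollifying the pole, we find a smooth probability density $\mu$ with compact support in $\Omega$, and a closed disc $B=\overline B(x_0,4\rho_0)\subset\omega$ disjoint from that support, such that the clamped solution of $a^3\Delta^2p_0=\mu$ has negative definite Hessian on $B$.

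Let $\omega'=B(x_0,\rho_0)$, $z\in\omega'$ and $\bar u=u_z$, with $r$ small. All estimates below are uniform in $z$ and $r$. Let $p_u\in H^2_0(\Omega)$ solve $A_up_u=\mu$, and put $\bar p=p_{\bar u}$.

As $r\to0$, $\bar u\to a$ in $C^{0,1/2}$. The energy estimate and the interior Schauder estimates for equations in divergence form [1] give $\bar p\to p_0$ in $C^{2,1/2}_{loc}(\Omega)$. Near the boundary the coefficient is constant, and on a square $\Delta^2$ is an isomorphism from $H^4\cap H_0^2$ onto $L^2$ [5]. Applying this after a cutoff, we get $\|D^2\bar p\|_\infty\le C$. Consequently

$$\|D^2(p_u-\bar p)\|_2\le C\|u-\bar u\|_2\qquad\forall u\in U_{ad}.\tag{5.1}$$

*The load.* Put $g_r(x)=3(1-|x-z|/r)_+$. The problem

$$3\bar u^2m(y_1,\bar p)=g_r\ \text{ in }B,\qquad y_1=0\ \text{ on }\partial B$$

is uniformly elliptic of second order in $y_1$, with coefficients bounded in $C^{0,1/2}$. The Schauder and Aleksandrov estimates [9, Chapters 6 and 9] give $\|y_1\|_{C^2(B)}\le Cr^{-1/2}$ and $\|y_1\|_\infty\le C\|g_r\|_2\le Cr$. Interior estimates then show that $y_1$ is $O(r)$ in $C^2$ on the annulus $2\rho_0\le|x-x_0|\le3\rho_0$.

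Take smooth cutoffs $\zeta_0,\zeta_1$ with values in $[0,1]$. The first is supported in $B(x_0,3\rho_0)$ and equals one on $B(x_0,2\rho_0)$. The second is supported in $\Omega\setminus B$ and equals one on $\operatorname{supp}\mu$. Define

$$\bar y=\zeta_0y_1+\delta\zeta_1,\qquad f=A_{\bar u}\bar y,\qquad g=3\bar u^2m(\bar y,\bar p).$$

Fix $\delta$ small. For all small $r$ we have $|\bar y|\le\delta$, with $\bar y=\delta$ on $\operatorname{supp}\mu$. Also $g=g_r$ on $B(z,r)$, and $|g|\le1/2$ on $\Omega'=\Omega\setminus B(z,r)$.

*Optimality.* Let $u$ be feasible, and suppose that $\phi=u-\bar u$ has $\int\phi\le0$. By (5.1),

$$0\ge\int y_u\mu-\delta=-\int(u^3-\bar u^3)\,m(\bar y,p_u)\ge-\int g\phi-Cr^{-1/2}\|\phi\|_2^2 .$$

Therefore

$$\mathcal L:=\int(1-g)\phi\le Cr^{-1/2}\|\phi\|_2^2.\tag{5.2}$$

On $\Omega'$ we have $\phi\ge0$. In polar coordinates about $z$ we have $0\le\partial_\rho\phi\le2$ for $\rho<r$. Integration by parts gives

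$$\mathcal L\ge\frac12\int_{\Omega'}\phi+\int_0^{2\pi}\!\!\int_0^r\rho^2(1-\rho/r)\,\partial_\rho\phi\,d\rho\,d\vartheta.\tag{5.3}$$

Since $u-a\ge0$ is 1-Lipschitz and has integral $O(r^3)$, we have $u-a\le Cr$. Hence $\int_{\Omega'}\phi^2\le Cr\mathcal L$. Along each ray the Lipschitz bounds give

$$\frac r2\,\phi(r)^2\le\int_r^{r+\phi(r)}\phi\,\rho\,d\rho,\qquad(\phi(r)-\phi(\rho))^2\le4\int_\rho^r(r-s)\,\partial_s\phi\,ds\quad(\rho<r).$$

Integrating over the disc and using (5.3), we find $\int_{B(z,r)}\phi^2\le Cr\mathcal L$ as well. With (5.2), this gives $\|\phi\|_2^2\le Cr^{1/2}\|\phi\|_2^2$. So $\phi=0$ if $r$ is small.

*The Slater condition.* Fix $\lambda\in(0,1/3)$ with $u_0:=(1+\lambda)a\le b$. Then $u_0-\bar u=\lambda\bar u-(1+\lambda)(\bar u-a)$. As in [6, Remarks 1], homogeneity shows that the direction $\lambda\bar u$ produces the derivative $-3\lambda\bar y$. The other term contributes $O(r^{1/2})$ in $H_0^2(\Omega)$. Thus

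$$\|\bar y+z_0\|_\infty\le(1-3\lambda)\delta+Cr^{1/2}<\delta$$

for small $r$. □

THEOREM 4 *Let $(\mathcal T_k)$ be any sequence of triangulations with total edge lengths $\Lambda_k\to\infty$. There are $f\in H^{-2}(\Omega)$ and $\delta>0$ such that $(P_\delta)$ has a unique solution $\bar u$, the Slater condition holds, and every sequence $u_k\in U_{ad}(\mathcal T_k)$ satisfies*

$$\limsup_{k\to\infty}\frac{\Lambda_k}{\log\log\Lambda_k}\|\bar u-u_k\|_\infty>0 .$$

*If the number of edge directions is bounded, $\log\log\Lambda_k$ can be replaced by $\log\Lambda_k$.*

Proof. Take $\omega'$ and $r$ from Lemma 6. By (2.1) and Fatou's lemma,

$$\liminf_{k\to\infty}\Big(\frac{\log\log\Lambda_k}{\Lambda_k\,d(u_z,\mathcal T_k)}\Big)^{1/2}<\infty$$

for almost every $z\in\omega'$. Apply Lemma 6 at such a point. The last assertion follows in the same way. □

REMARKS

1. *On every quasi-uniform regular family there is therefore a problem for which the uniform convergence of [6, Theorem 5] is not of order $O(h)$. This does not depend on how the state equation is discretized, nor on whether the bound $\delta$ is enlarged in the discrete problem.*

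2. *In Theorems 1 and 4 the meshes are given first and the thickness is chosen afterwards. These theorems say nothing about meshes adapted to one solution.*

3. *The meshes of Theorem 3 are subject to no angle condition. Among regular meshes with at most $N$ triangles, Theorems 1 and 2 place the best value of $E$ between $cN^{-1/2}\log\log N$ and $CN^{-1/2}\log N$. We have not determined its exact order in that smaller class.*
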